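# A Short Proof of Optimality for Freshness Crawl Under Politeness Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search engine must divide a limited number of page downloads among hosts that cap how often they may be contacted. Kolobov, Peres, Lubetzky, and Horvitz showed that their algorithm PoliteBinaryLambdaCrawl does this optimally, for $n$ pages on $m$ disjoint hosts, in time $O(n\log n+mn)$. We give a short, self-contained proof of their theorem in the same setting: importance scores and change rates are positive, the caps add up to at least the crawl budget, the pages are sorted once, and arithmetic has unit cost. The proof compares the algorithm's output directly with an arbitrary feasible schedule, using only elementary algebra. It needs no derivatives, no Karush–Kuhn–Tucker conditions, and no prior knowledge that an optimum exists. It also covers the single-budget subroutine, whose correctness the original proof imports, and pages with crawl rate zero.

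**CCS CONCEPTS:** Information systems → Web crawling; Theory of computation → Convex optimization.

**KEYWORDS:** Web crawling; politeness constraint; resource allocation; water-filling

## 1 INTRODUCTION

A search engine answers queries from stored copies of web pages, and these copies go stale as the pages change. Its crawler therefore has to decide how often to download each page again. Two kinds of limits restrict this decision. The crawler has an overall request budget, and each host may impose a *politeness constraint* on the total rate at which its pages are fetched.

Azar et al. [1] solved the problem with the overall budget alone, by a procedure now called BinaryLambdaCrawl. Kolobov, Peres, Lubetzky, and Horvitz [10] added politeness constraints. Their algorithm, PoliteBinaryLambdaCrawl, runs BinaryLambdaCrawl, fixes every overloaded host at its limit, and repeats on what remains. Their main theorem [10, Theorem 3.2] says that the result is optimal and is found in time $O(n\log n+mn)$.

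The proof in [10] reasons about two unknown maximizers, one with politeness constraints and one without. It writes down multiplier conditions for each, and combines complementary slackness with an argument by contradiction to show that every overloaded host is saturated at the optimum. The theorem then follows from the recursion and the optimality theorem of [1].

We reason about the algorithm's output instead. Every call to BinaryLambdaCrawl is described by one number, its *level*, and the last call has the highest level. Given this, optimality is a sum of one inequality per page. The ideas of tracking a level and of certifying a candidate directly are classical [5, 11, 13], and Section 4 compares our argument with their earlier uses. This paper contributes the following:

- We prove the main theorem of [10] at full strength, including the running time and uniqueness of the optimum. The proof uses no calculus and cites no result.
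- We treat two points that the original proof passes over: pages may receive rate zero, and each recursive call needs a positive budget and a nonempty page set.
- We obtain the optimality of BinaryLambdaCrawl and the key lemma of [10] as consequences of the theorem.

## 2 BACKGROUND AND ASSUMPTIONS

We first recall the objective and the subroutine.

### 2.1 Freshness Objective

Each page $i$ in a set $W=\{1,\dots,n\}$ has an importance score $\mu_i>0$ and a change rate $\Delta_i>0$. A *crawl schedule* is a vector $\vec\rho$ of nonnegative crawl rates. If changes and crawls are independent Poisson processes, the long-run weighted freshness of the index [1, 4] is

$$F(\vec\rho)=\sum_{i\in W}f_i(\rho_i),\qquad f_i(x)=\frac{\mu_i x}{x+\Delta_i}.$$

We write $a_i=\sqrt{\mu_i\Delta_i}$, and $\rho(S)=\sum_{i\in S}\rho_i$ for a set of pages $S$. Running times count arithmetic operations, square roots, and comparisons at unit cost.

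### 2.2 Crawl Under a Single Budget

Algorithm 1, due to Azar et al. [1], divides a budget among a set of pages. We assume nothing about it beyond its pseudocode.

**Algorithm 1: BinaryLambdaCrawl**

```
Input: a nonempty page set S and a budget B > 0
1  sort S in nondecreasing order of μ_i/Δ_i
2  r ← Σ_{i∈S} a_i ;  s ← Σ_{i∈S} Δ_i
3  for each i ∈ S, in sorted order:
4      if μ_i/Δ_i ≤ (r/(B+s))²:
5          ρ_i ← 0 ;  r ← r − a_i ;  s ← s − Δ_i     // drop i
6      else:
7          ρ_i ← a_i (B+s)/r − Δ_i                   // keep i
8  return ρ
```

## 3 OPTIMALITY UNDER POLITENESS CONSTRAINTS

This section states the problem and the algorithm of [10], proves the theorem, and draws its consequences.

### 3.1 The Formal Model

**Problem 1** (Freshness crawl under politeness constraints; Problem 2 in [10]).

**Input:** values $\mu_i,\Delta_i>0$ for $i\in W$; a budget $R>0$; a partition of $W$ into nonempty sets $S_1,\dots,S_m$, one per host; limits $R_h\in(0,\infty]$ with $\sum_h R_h\ge R$.

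**Output:** a schedule $\vec\rho\ge0$ maximizing $F(\vec\rho)$ subject to

$$\rho(W)=R,\qquad \rho(S_h)\le R_h\quad(1\le h\le m).$$

A schedule that meets these constraints is *feasible*. It *saturates* host $h$ if $\rho(S_h)=R_h$. In [10] the finite limits are also assumed to be at most $R$, which we do not need.

### 3.2 The Approach

Algorithm 2 is the algorithm of [10]. We call each of its invocations a *round*. As in [10], the pages are sorted only in the first call to Algorithm 1, and later calls inherit that order.

**Algorithm 2: PoliteBinaryLambdaCrawl**

```
Input: an instance of Problem 1 with page set W and budget R
1  y ← BinaryLambdaCrawl(W, R)
2  if y(S_h) ≤ R_h for every host h of W:  return y
3  for each host h of W with y(S_h) > R_h:           // fix h
4      ρ on S_h ← BinaryLambdaCrawl(S_h, R_h)
5      W ← W \ S_h ;  R ← R − R_h
6  ρ on W ← PoliteBinaryLambdaCrawl(W, R)
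7  return ρ
```

For a *level* $t>0$, define the *demand* of a page $i$ and of a page set $S$ by

$$d_i(t)=\max\{0,\;a_it-\Delta_i\},\qquad d_S(t)=\sum_{i\in S}d_i(t).$$

Demand is nondecreasing in the level, so

$$d_S(t)<d_S(t')\quad\text{implies}\quad t<t'. \tag{1}$$

We will see that Algorithm 1 gives every page its demand at a common level. Fixing an overloaded host takes crawl rate away from it, which lowers its level. That rate passes to the remaining hosts, which raises theirs. Crawl rate is worth more at a lower level, so in the end the only hosts that could put it to better use are already saturated.

### 3.3 Correctness

**Theorem 3.1** (Kolobov et al. [10]). *On every instance of Problem 1, Algorithm 2 returns the unique optimal schedule in time $O(n\log n+mn)$.*

Two lemmas describe what the algorithms compute. Neither concerns the objective $F$.

**Lemma 3.2.** *Given a nonempty set $S$ and a budget $B>0$, Algorithm 1 returns $(d_i(t))_{i\in S}$ for a level $t>0$ with $d_S(t)=B$.*

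*Proof.* At all times, $r$ and $s$ are the sums of $a_i$ and $\Delta_i$ over the pages not yet dropped. Since $\mu_i/\Delta_i=(a_i/\Delta_i)^2$, pages are scanned in nondecreasing order of $a_i/\Delta_i$, and page $i$ is dropped exactly when

$$a_i(B+s)\le\Delta_i\,r. \tag{2}$$

Dropping $i$ subtracts $a_i\Delta_i$ from both sides, so (2) still holds for $i$ after the update. In particular, $r$ stays positive. Keeping a page leaves $r$ and $s$ unchanged, so by the ordering all later pages are kept too.

Let $t=(B+s)/r$ at the end of the scan. By (2), $a_it\le\Delta_i$ for the last dropped page, if there is one, and hence for all dropped pages. Each kept page receives $a_it-\Delta_i>0$, and these rates add up to $rt-s=B$. ∎

**Lemma 3.3.** *Algorithm 2 stops within $m$ rounds and returns a feasible schedule $\vec\rho$. There are positive levels $t_1,\dots,t_m\le T$ such that $\rho_i=d_i(t_h)$ for $i\in S_h$, and every host with $t_h<T$ is saturated.*

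*Proof.* Consider a round that does not return on line 2. Let $t$ be the level of its call on line 1, and let $W'$ and $R'$ be the pages and budget it passes on. The demands at level $t$ add up to the round's budget, and each host fixed in the round demands more than its limit. Therefore

$$0\le d_{W'}(t)<R'.$$

Thus $R'>0$. The limits of the remaining hosts add up to at least $R'$, because line 5 reduces both quantities equally. So some host remains, and line 6 receives an instance of Problem 1 with fewer hosts. Hence there are at most $m$ rounds. Fixed hosts get exactly their limits, and the last round spends the rest of the budget without exceeding any limit, so $\vec\rho$ is feasible.

In the round considered above, let $t_h$ be the level that line 4 gives a fixed host $h$, and let $t'$ be the level on line 1 of the next round. By Lemma 3.2,

$$d_{S_h}(t_h)=R_h<d_{S_h}(t)\qquad\text{and}\qquad d_{W'}(t)<R'=d_{W'}(t').$$

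By (1), $t_h<t<t'$. The levels of the rounds thus increase, and every fixed host has $t_h<T$, where $T$ is the level of the last round. For the hosts of the last round, take $t_h=T$. ∎

*Proof of Theorem 3.1.* Take $\vec\rho$ and the levels from Lemma 3.3, and let $\vec x\ne\vec\rho$ be feasible. For a page $i\in S_h$ with $x_i\ne\rho_i$,

$$f_i(x_i)-f_i(\rho_i)=\frac{a_i^2\,(x_i-\rho_i)}{(x_i+\Delta_i)(\rho_i+\Delta_i)}<\frac{x_i-\rho_i}{t_h^2}. \tag{3}$$

Indeed, if $x_i>\rho_i$, then $x_i+\Delta_i>\rho_i+\Delta_i\ge a_it_h$. If $x_i<\rho_i$, then $\rho_i>0$, so $0<x_i+\Delta_i<\rho_i+\Delta_i=a_it_h$, and the numerator is negative. Summing over pages gives

$$F(\vec x)-F(\vec\rho)<\sum_{h=1}^m\frac{x(S_h)-\rho(S_h)}{t_h^2}\le\sum_{h=1}^m\frac{x(S_h)-\rho(S_h)}{T^2}=\frac{R-R}{T^2}=0. \tag{4}$$

The second inequality holds term by term: either $t_h=T$, or $t_h<T$ and $x(S_h)\le R_h=\rho(S_h)$. Hence $\vec\rho$ is the unique optimum.

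The sort takes time $O(n\log n)$. Apart from it, a round takes time $O(n)$. It scans the sorted list of remaining pages, totals the rates by host, splits the list into disjoint sublists that keep the order, and scans those of the fixed hosts. With at most $m$ rounds, the total is $O(n\log n+mn)$. ∎

### 3.4 Consequences and Zero Crawl Rates

The two results on which the original proof rests now follow from the theorem.

**Corollary 3.4** ([1]; [10, Lemma 3.3]). *For every instance of Problem 1, BinaryLambdaCrawl$(W,R)$ returns the unique maximizer $\vec y$ of $F$ subject to $\vec y\ge0$ and $y(W)=R$. If $y(S_h)>R_h$, then the optimum of Problem 1 saturates $h$.*

*Proof.* The first claim is Theorem 3.1 for a single host with limit $\infty$. For the second, Algorithm 2 fixes $h$ in its first round, and its output is the optimum. ∎

A small instance shows why zero rates need attention. Take two pages with $\vec\mu=(1,9)$, $\vec\Delta=(1,1)$, and $R=1$, on separate hosts with limits $\infty$ and $1/2$. The first round computes $\vec y=(0,1)$ at level $2/3$ and fixes the second host at level $1/2$. The last round has level $3/2$, and the output is $(1/2,1/2)$.

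Equation (5) of [10] asserts that all partial derivatives of $F$ agree at $\vec y$. Here they are $1$ and $9/4$. That argument can be repaired by adding multipliers for the nonnegativity constraints. Inequality (3) covers zero rates as it stands.

## 4 RELATED WORK

The closest work is that of Kolobov et al. [10], to whom Algorithm 2 and Theorem 3.1 are due. Theirs is the only proof written for this theorem that we know of. It relies on the existence and uniqueness of maximizers, on multiplier conditions for two optimization problems, on complementary slackness, and on the theorem of [1]. Section 3.3 needs none of these.

Outside Web crawling, Problem 1 is known as separable resource allocation with generalized upper bounds. Algorithm 2 is a group version of the variable fixing method of Bitran and Hax [3]. It can also be read as the decomposition algorithm of Fujishige [6] and Groenevelt [7] for the polymatroid with rank function $A\mapsto\min\{R,\sum_{h:S_h\cap A\ne\emptyset}R_h\}$; see Bach [2, Section 9.1] for an account of that algorithm. This gives a second and far more general route to optimality. It requires restriction and contraction of polymatroids, an optimality criterion for their bases, and a separate analysis of Algorithm 1.

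The nearest arguments in spirit come from variable fixing and water-filling, where $1/t^2$ is the multiplier of the budget constraint. Patriksson and Strömberg [11, Proposition 1] justify fixing a variable by comparing the current multiplier with the optimal one, which the optimality conditions supply. Xing et al. [13, Lemmas 1 and 2] analyze a single-budget algorithm by showing that its multiplier moves monotonically, and Lemma 3.3 applies the same idea to hosts. They conclude through first-order conditions, whose sufficiency they prove by integrating derivatives and passing from a local to a global maximum. They also give algorithms for bounds on disjoint groups. Khojastehnia et al. [9] treat total and per-group power constraints through the Karush–Kuhn–Tucker conditions.

The summation in (4) is an instance of Everett's principle [5] that multipliers certify a solution however they were found. The cancellation in (2) is the familiar mediant property of fractions. We claim no novelty for these principles. Our saving over the general arguments comes from the specific form of $F$: the cancellation settles the subroutine without a separate optimality proof, and the exact difference formula in (3) replaces first-order conditions altogether.

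Other algorithms for this constraint structure have better worst-case bounds. Hochbaum and Hong [8] give a linear-time algorithm for quadratic objectives, and Schoot Uiterkamp et al. [12] extend such results to a wider class of separable objectives. Those results concern procedures other than Algorithm 2.

## 5 CONCLUSION

We have given an elementary proof that PoliteBinaryLambdaCrawl solves Problem 1 in time $O(n\log n+mn)$. The subroutine returns the demands at some level, every host below the final level is saturated, and one inequality summed over pages shows that such a schedule beats every other feasible one. The levels are computed during the run, so an implementation can also return them as a certificate of optimality that can be checked in $O(n)$ operations.
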